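\documentclass[letterpaper,DIV=15]{scrartcl}
\usepackage{amssymb,amsthm,mathtools,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bsi}{{\boldsymbol{\sigma}}}
\newcommand{\btau}{{\boldsymbol{\tau}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Parisi Formula for the Measurement Entropies of Quantum Spin Glasses}
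\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
We determine how random the outcome is when all spins of a thermal mean-field glass in a transversal field are measured along the interaction axis. For mixed even $p$-spin models with an entire covariance function, at any positive temperature, the R\'enyi entropy per spin converges for every order $n\in(0,\infty)$, $n\neq1$, and the limit obeys a formula of Parisi type. For $n=1$ we prove a Shannon--McMillan theorem localised near each optimal self-overlap. Its rate is found by optimising the terminal value of the Parisi path, which the free energy does not see. The Shannon entropy per spin hence converges whenever the optimal self-overlap is unique, which we verify for the quantum Sherrington--Kirkpatrick model at inverse temperature $\beta<2$. For that model at any $\beta$, and orders $n<1$, we also show that every optimal Parisi path takes values of infinite rank and is not invariant under shifts of imaginary time.

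\tableofcontents

\section{Setting the scene}

The free energy of a mean-field spin glass in a transversal field is known at all temperatures. Building on the theory of vector spin glasses \cite{Pan18,Chen} and on \cite{AB}, Manai and Warzel \cite{MW} expressed it through a Parisi formula. Their order parameter is a non-decreasing path of Hilbert--Schmidt operators acting on functions of imaginary time. They conjectured that most of this structure is redundant at the optimum. For the self-overlap-corrected quantum Sherrington--Kirkpatrick (QSK) model, they later proved that the optimal path is scalar \cite{MW26a}. Is there a physical quantity for which the operator-valued order parameter is really needed?

We show that the entropy of a measurement is such a quantity. Reading out the $z$-components of all spins in the Gibbs state produces a random classical configuration. This is the output of an annealing device in thermal equilibrium \cite{Amin}. The R\'enyi entropies of its law are called participation entropies. They encode the multifractal spectrum of the state and have been studied extensively for lattice models \cite{AtB,LLA,Mon}. The Shannon entropy of the outcome, minus the von Neumann entropy of the state, is the relative entropy of coherence \cite{BCP}. For the quantum SK and $p$-spin models we know of no earlier formula for these entropies, rigorous or heuristic.

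Without a transversal field, changing the R\'enyi order only changes the temperature. With such a field, the logarithm of the probability of an outcome is itself the free energy of a glass, namely of paths pinned at time zero. We prove that the R\'enyi order then enters the Parisi recursion as the level at which the pinned spin is summed. The Shannon entropy is a derivative at order one and requires a separate argument.

Our main external input is the Parisi formula of Chen and Mourrat \cite{CM} for vector spins in a cascade field, which we restate in Proposition~\ref{prop:CM}. Further sources of ideas are credited where they are used. The rest of this section introduces the models and functionals, and Section~\ref{sec:main} contains the results.

\subsection{Models and assumptions}

On $\bigotimes_{j=1}^N\mathbb C^2$, with Pauli matrices $S^x_j,S^z_j$, we consider
\[
H_N=U(S_1^z,\dots,S_N^z)+\beta h\sum_{j=1}^NS_j^z-\beta b\sum_{j=1}^NS_j^x,\qquad \beta,b>0,\quad h\in\mathbb R .
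\]
Here $U$ is a centred Gaussian process on $\{-1,1\}^N$ with $\E[U(\bsi)U(\bsi')]=N\widehat\zeta(\bsi\cdot\bsi'/N)$. The following is assumed throughout.

\begin{assumption}\label{ass}
The series $\widehat\zeta(x)=\sum_{p\ge1}\beta_{2p}^2x^{2p}$ is not identically zero and converges for all $x$.
\end{assumption}

The QSK model is the case $\widehat\zeta(x)=\beta^2x^2/2$. The law of the measurement outcome is
\[
p_N(\bsi)=\frac{Z_N(\bsi)}{Z_N},\qquad Z_N(\bsi)=\langle\bsi|e^{-H_N}|\bsi\rangle,\qquad Z_N=\tr e^{-H_N},
\]
and its entropies are
\[
S_n(p_N)=\frac1{1-n}\ln\sum_{\bsi}p_N(\bsi)^n,\qquad S_1(p_N)=-\sum_{\bsi}p_N(\bsi)\ln p_N(\bsi).
\]
We write $\KL$ for relative entropy. Constants $C,c>0$ may depend on the model and on the parameters $k,a$ below. They never depend on $N$ or on a Parisi path.

\subsection{Functional integral}

For $\sigma=\pm1$, consider right-continuous paths $\xi:[0,1)\to\{-1,1\}$ with $\xi(0)=\sigma$ and an even number of jumps. Let $\nu^\sigma$ give the path with jumps at $t_1<\dots<t_{2l}$ the weight $(\beta b)^{2l}e^{-\beta h\int\xi}\,dt_1\cdots dt_{2l}$. Concatenating $k$ such loops turns $(\nu^\sigma)^{\otimes k}$ into a finite measure $\nu_k^\sigma$ on paths on $[0,k)$. Set $\nu_k=\nu_k^++\nu_k^-$. The Feynman--Kac formula (see \cite{LRRS,MW}) gives
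\begin{equation}\label{eq:FK}
Z_N(\bsi)^k=\int_{\bxi(0)=\bsi}e^{A(\bxi)}\,\nu_k^{\otimes N}(d\bxi),\qquad A(\bxi)=-\int_0^kU(\bxi(s))\,ds .
\end{equation}
For $k=1$ we denote the normalisation of $e^A\nu_1^{\otimes N}$ by $G_N$. Under $G_N$, the configuration $\bxi(0)$ has law $p_N$.

\subsection{Overlap operators}

We identify Hilbert--Schmidt operators on the real space $L^2(0,k)$ with their kernels. Their scalar product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. The overlap of two families of paths is $r(\bxi,\bxi')=N^{-1}\sum_j|\xi_j\rangle\langle\xi'_j|$, and $r_N=r(\bxi,\bxi)$ is the self-overlap. Let $\mathcal A_k$ be the set of symmetric kernels bounded by one, and $\cD_k\subset\mathcal A_k$ its subset of non-negative operators. Elements of $\cD_k$ have trace at most $k$. For kernels bounded by one, put
\[
\zeta(r)=\iint\widehat\zeta(r(s,t))\,ds\,dt,\qquad d\zeta(r)(s,t)=\widehat\zeta'(r(s,t)),\qquad \theta(r)=\langle d\zeta(r),r\rangle-\zeta(r).
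\]
The action $A$ has covariance $N\zeta(r(\bxi,\bxi'))$. By the Schur product theorem, $d\zeta$ is non-negative and monotone on $\cD_k$, cf.\ \cite[Lemma 1.2]{MW}. Since $\widehat\zeta$ is smooth and convex,
\begin{equation}\label{eq:B}
B(r,\varrho):=\zeta(r)-\langle d\zeta(\varrho),r\rangle+\theta(\varrho)\quad\text{satisfies}\quad 0\le B(r,\varrho)\le C\|r-\varrho\|_2^2 .
\end{equation}

\subsection{Parisi functional with a measurement}

Let $\Pi_k$ be the set of non-decreasing maps $\pi:[0,1]\to\cD_k$. Fix a level $a\in(0,1]$ and $\varrho\in\mathcal A_k$. A step path takes values $\pi_l$ on intervals $[m_l,m_{l+1})$, where $0=m_0<\dots<m_{d+1}=1$. We set $\pi_{d+1}=\pi(1)$ and $\pi_{-1}=0$, and refine the partition so that $a=m_{l_a}$ for some $l_a$.

Let $w_0,\dots,w_{d+1}$ be independent centred Gaussian vectors in $L^2(0,k)$ with covariances $d\zeta(\pi_l)-d\zeta(\pi_{l-1})$, and let $z_l=w_0+\dots+w_l$. Starting from
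\begin{equation}\label{eq:Y}
X_{d+1}=Y(z_{d+1},\sigma):=\ln\int\exp\Big(\langle z_{d+1},\xi\rangle+\tfrac12\big\langle\xi,\big(d\zeta(\varrho)-d\zeta(\pi(1))\big)\xi\big\rangle\Big)\nu_k^\sigma(d\xi),
\end{equation}
define, with $\E_l$ the average over $w_l$,
\begin{equation}\label{eq:rec}
X_{l-1}=\frac1{m_l}\ln\E_l\,e^{m_lX_l}\quad(l\ne0,l_a),\qquad X_{l_a-1}=\frac1a\ln\E_{l_a}\sum_{\sigma=\pm1}e^{aX_{l_a}},\qquad X_{-1}=\E_0X_0 .
\end{equation}
The initial spin thus stays fixed above level $a$ and is summed at level $a$. We set
\[
\cP_{k,a}(\pi,\varrho)=X_{-1}+\frac12\int_0^1\theta(\pi(m))\,dm-\frac12\theta(\varrho).
\]
When $k=a=1$ we drop these indices, and likewise write $\cD$ and $\Pi$. In that case $\cP$ is, up to an additive constant, the functional in \cite[Thm.~2.1]{MW} at $x=d\zeta(\varrho)/2$. The average $\E_{d+1}$ can be carried out explicitly, which shows that $\cP_{k,a}$ does not depend on $\pi(1)$.

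Weighting each step of \eqref{eq:rec} by $e^{m_l(X_l-X_{l-1})}$ defines a probability measure $\mathbb P^*$ on $(w_0,\dots,w_{d+1},\sigma)$. Under $\mathbb P^*$ we also draw $\xi$ from the normalised integrand of \eqref{eq:Y}. For $k=a=1$ we define the \emph{entropy functional}
\begin{equation}\label{eq:I}
\cI(\pi,\varrho)=X_{-1}-\E^*Y+\frac12\theta(\pi(1))-\frac12\int_0^1\theta(\pi(m))\,dm .
\end{equation}
This functional does depend on $\pi(1)$.

\begin{proposition}\label{prop:cont}
The functional $\cP_{k,a}$ is Lipschitz continuous with respect to $\int_0^1\|\pi-\pi'\|_2\,dm+\|\varrho-\varrho'\|_2$. The functional $\cI(\cdot,\varrho)$ is bounded and uniformly continuous with respect to $\int_0^1\|\pi-\pi'\|_2\,dm+\|\pi(1)-\pi'(1)\|_2$.
\end{proposition}

The proof is in Appendix~\ref{app}. Step paths are dense, so both functionals extend to all non-decreasing paths. We put $\cF_{k,a}(\varrho)=\inf_{\pi\in\Pi_k}\cP_{k,a}(\pi,\varrho)$ and $\cF=\cF_{1,1}$.

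\section{Main results}\label{sec:main}

\subsection{R\'enyi entropies}

\begin{theorem}\label{thm:renyi}
Let $n>0$, let $k\ge n$ be an integer, and set $a=n/k$. Almost surely and in mean,
\begin{equation}\label{eq:renyi}
\Lambda(n):=\lim_{N\to\infty}\frac1N\ln\sum_{\bsi}Z_N(\bsi)^n=a\max_{\varrho\in\cD_k}\,\inf_{\pi\in\Pi_k}\cP_{k,a}(\pi,\varrho).
\end{equation}
In particular, $N^{-1}S_n(p_N)\to(\Lambda(n)-n\Lambda(1))/(1-n)$ for $n\ne1$.
\end{theorem}

The case $n=k=1$ is the formula of \cite{MW}. Letting $n\to\infty$ determines the probability of the most likely outcome:
\[
\lim_{N\to\infty}N^{-1}\ln\max_\bsi p_N(\bsi)=\lim_{n\to\infty}\Lambda(n)/n-\Lambda(1).
\]
Nested sums with different exponents also occur in the classical multi-scale SK model of \cite{CoMi}. There the scales belong to distinct groups of Ising spins, whereas here a single time slice of every path is singled out.

\subsection{Shannon entropy}

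Let $\cM\subset\cD$ be the set of maximisers of $\cF$, that is, of optimal self-overlaps. For $\varrho\in\cD$ define
\begin{equation}\label{eq:S}
\cS(\varrho)=\inf\big\{\cI(\pi,\varrho)\ \big|\ \pi\in\Pi\text{ minimises }\cP(\cdot,\varrho)\big\}.
\end{equation}
Minimisers exist by Proposition~\ref{prop:enriched}. Their terminal value can be any $Q\in\cD$ that dominates the rest of the path, and \eqref{eq:S} optimises over this freedom.

\begin{theorem}\label{thm:shannon}
\begin{enumerate}
\item For every $\varrho\in\cM$ and $\eps>0$ there are $\delta,c>0$ such that, for all large $N$,
\[
\E\,G_N\Big(\|r_N-\varrho\|_2\le\delta,\ \ \big|N^{-1}\ln p_N(\bxi(0))+\cS(\varrho)\big|>\eps\Big)\le e^{-cN}.
\]
\item For every $\delta>0$, the probability $\E\,G_N(\dist(r_N,\cM)>\delta)$ is exponentially small.
\item Almost surely, all limit points of $N^{-1}S_1(p_N)$ lie in $[\inf_\cM\cS,\sup_\cM\cS]$. If $\cM=\{\varrho\}$, then $N^{-1}S_1(p_N)\to\cS(\varrho)$.
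\end{enumerate}
\end{theorem}

The theorem holds at all parameters, including the glass phase. We do not prove that the Shannon entropy converges if several optimal self-overlaps coexist.

\begin{corollary}\label{cor:QSK}
Consider the QSK model.
\begin{enumerate}
\item If $\beta<2$, then $\cM=\{\varrho\}$ for all $b>0$ and $h\in\mathbb R$. Hence $N^{-1}S_1(p_N)\to\cS(\varrho)$ almost surely.
\item Let $\beta<1$ and $h=0$, and let $\nu_\varrho^+$ be the normalisation of $e^{\beta^2\langle\xi,\varrho\xi\rangle/2}\nu^+(d\xi)$. For $w$ centred Gaussian with covariance $\beta^2Q$, put $\mathcal L_Q=\int e^{\langle w,\xi\rangle-\beta^2\langle\xi,Q\xi\rangle/2}\nu^+_\varrho(d\xi)$. Then
\begin{equation}\label{eq:para}
\cS(\varrho)=\ln2-\sup_{Q\in\cD}\Big\{\E[\mathcal L_Q\ln\mathcal L_Q]-\frac{\beta^2}4\|Q\|_2^2\Big\}.
\end{equation}
In this regime, the outcome is not a classical Boltzmann sample at any effective temperature. More precisely, with $\mu_{N,\lambda}\propto e^{-\lambda U}$,
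\begin{equation}\label{eq:nonB}
\liminf_{N\to\infty}\,\inf_{\lambda\in\mathbb R}N^{-1}\E\KL(p_N\|\mu_{N,\lambda})>0 .
\end{equation}
\end{enumerate}
\end{corollary}

The range $\beta<2$ contains a part of the glass phase found in \cite{LMRW}. Concentration of the self-overlap in the different regime $b>4\tanh(\beta b)$ is proved in \cite{MW26b}. The supremum in \eqref{eq:para} has the form of the replica-symmetric formula for low-rank matrix estimation \cite{LM}, with a pinned path as the signal.

\subsection{Structure of the order parameter}

Unlike the free energy of \cite{MW26a}, the entropies admit no reduction to scalar paths.

\begin{theorem}\label{thm:rank}
Consider the QSK model with any $\beta,b>0$ and $h\in\mathbb R$. Let $0<n<1$ and $\varrho\in\cD$. Then $\cP_{1,n}(\cdot,\varrho)$ has a minimiser. For every minimiser $\pi$ and almost every $m\in(n,1)$, the operator $\pi(m)$ has infinite rank and a continuous kernel with
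\[
\pi(m)(0,0)=1>\int_0^1\pi(m)(t,t)\,dt .
\]
Consequently, the right side of \eqref{eq:renyi} with $k=1$ strictly increases if the infimum is restricted to paths of rank at most any given integer, or to paths with shift-invariant kernels.
\end{theorem}

\section{Approximation results}

\subsection{Path space}

Let $P_D$ be the orthogonal projection onto functions that are constant on dyadic intervals of length $2^{-D}$. These are the square-wave pulses used in \cite{MW}. Let $J$ denote the total number of jumps of a path, or of a family of paths. Only intervals containing a jump contribute to $(1-P_D)\xi$, so $\|(1-P_D)\xi\|^2\le2^{-D}J(\xi)$. By the Cauchy--Schwarz inequality, $r=r(\bxi,\bxi')$ satisfies
\begin{equation}\label{eq:jumps}
\|r-P_DrP_D\|_2\le(k2^{-D}/N)^{1/2}\big(J(\bxi)^{1/2}+J(\bxi')^{1/2}\big).
\end{equation}
If $J(\bxi),J(\bxi')\le LN$, the overlap therefore lies in the compact convex set
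\[
\cK_L=\big\{r\ \big|\ |r(s,t)|\le1,\ \ \|r-P_DrP_D\|_2\le2(kL2^{-D})^{1/2}\text{ for all }D\big\}.
\]
Since $\int e^Jd\nu_k<\infty$, we also have $\E\int_{J>LN}e^Ad\nu_k^{\otimes N}\le e^{(C-L)N}$. By Markov's inequality, for every $C_0$ there is an $L$ such that
\begin{equation}\label{eq:tail}
\int_{J>LN}e^A\,d\nu_k^{\otimes N}\le e^{-C_0N}\quad\text{with probability at least }1-e^{-N}.
\end{equation}

Every random free energy below is $C/N$-Lipschitz in $U$ for the supremum norm. By Gaussian concentration, it deviates from its mean by more than $\eps$ with probability at most $2e^{-c\eps^2N}$. If its mean converges, it therefore \emph{converges exponentially}, meaning that every fixed deviation from the limit is exponentially unlikely.

\subsection{Parisi functional}

For a step path $\pi$, let $M_l=\nabla_{z_l}X_l$. This is the $\mathbb P^*$-expectation of $\xi$ given $w_0,\dots,w_l$ and, if $l\ge l_a$, given $\sigma$. As $(M_l)$ is a martingale bounded by one,
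\[
\pi^\sharp(m):=\E^*|M_l\rangle\langle M_l|,\qquad m\in[m_l,m_{l+1}),
\]
defines a step path in $\Pi_k$, where we put $\pi^\sharp(1)=\pi^\sharp(m_d)$. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:one}
The following hold uniformly over step paths $\pi$.
\begin{enumerate}
\item Let $y$ be a step function such that $d\zeta(\pi)+ty$ is non-negative and non-decreasing for $0\le t\le1$. Replacing $d\zeta(\pi)$ by $d\zeta(\pi)+ty$ changes $X_{-1}$ by $-\frac t2\int_0^1\langle\pi^\sharp,y\rangle\,dm+O(t^2\sup_m\|y(m)\|_2^2)$.
\item The kernels $\pi^\sharp(m)$ have a common modulus of continuity.
\item For $l\ge l_a$, the function $X_l$ is convex in $z_l$ and differs from $\ln\int e^{\langle z_l,\xi\rangle}d\nu_k^\sigma$ by at most $C$. Moreover, $M_l(0)=\sigma$ and $|M_l(s)-M_l(t)|\le C(1+\|z_l\|)/\ln(1/|s-t|)$ for $|s-t|\le1/2$.
\item Let $\mathbb P$ be the Gaussian law of the $w_l$, with $\sigma$ uniform and independent. Then $\KL(\mathbb P\|\mathbb P^*)\le C$.
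\end{enumerate}
\end{lemma}

By item 2, the Arzel\`a--Ascoli theorem and Helly's selection theorem, any sequence of paths $\pi^\sharp$ has a subsequence whose kernels converge uniformly at every $m$.

For $\varrho,Q\in\cD$, let $\varrho_Q\in\mathcal A_2$ be the kernel with diagonal blocks $\varrho$ and off-diagonal blocks $Q$.

\begin{lemma}\label{lem:lift}
Let $\varrho\in\cD$, let $\pi\in\Pi$ minimise $\cP(\cdot,\varrho)$, and let $Q=\pi(1)$. Then
\[
\cF(\varrho)+(n-1)\big(\cF(\varrho)-\cI(\pi,\varrho)\big)+C(n-1)^2\ \ge\
\begin{cases}n\,\cF_{1,n}(\varrho),&\frac12\le n\le1,\\[2pt] \frac n2\,\cF_{2,n/2}(\varrho_Q),&1\le n\le\frac32.\end{cases}
\]
\end{lemma}

\subsection{Partition functions with a Gaussian read-out}

Following \cite{MP,Chen,MW}, we first correct for the self-overlap. For $\varrho\in\mathcal A_k$ let
\[
\mathsf W_N^\varrho(d\bxi)=e^{A(\bxi)-\frac N2B(r_N,\varrho)}\nu_k^{\otimes N}(d\bxi),\qquad W_N(\bsi;\varrho)=\mathsf W_N^\varrho(\bxi(0)=\bsi)\le Z_N(\bsi)^k .
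\]
Let $\tau(\xi)$ be either $\xi(0)$, or $\langle f,\xi\rangle$ for a dyadic step function $f$ with $\|f\|_1\le1$. Write $\btau=(\tau(\xi_j))_{j\le N}$. For $K\ge0$, $a\in(0,1)$ and a standard Gaussian vector $g\in\mathbb R^N$, define
\[
F_N(K)=\frac1{aN}\ln\E_g\Big[\Big(\int e^{\sqrt Kg\cdot\btau-\frac K2|\btau|^2}d\mathsf W^\varrho_N\Big)^a\Big].
\]
The matching functional $\cP^K(\pi,\varrho)$ arises from $\cP_{k,a}$ by three changes. We add $\sqrt Kg\tau(\xi)-\frac K2\tau(\xi)^2$ to the exponent in \eqref{eq:Y}, with a scalar Gaussian $g$. We replace $\nu_k^\sigma$ by $\nu_k$. Finally, we replace $\sum_\sigma$ in \eqref{eq:rec} by $\E_g$. In particular $\cP^0=\cP_{k,1}$.

We use the following result, translated to our signs and normalisation.

\begin{proposition}[{\cite[Thms.~1.1, 1.2 and Sec.~5]{CM}}]\label{prop:CM}
Consider $N$ spins with a compactly supported a priori measure on a finite-dimensional Euclidean space. Let their Gaussian energy have covariance $N\phi(r)$, where $\phi$ is a convex, entire function of the overlap matrix with $\phi(0)=0$. Add a Ruelle cascade field with a bounded non-decreasing covariance path $\mathsf q$, and subtract half the variance of both Gaussian terms from the exponent. Let $X(y)$ be the free energy of a single spin in such a compensated cascade field with covariance path $y$. Then the quenched free energy per spin converges to
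\[
\min_\pi\Big\{X(\mathsf q+\nabla\phi(\pi))+\frac12\int_0^1\big(\pi\cdot\nabla\phi(\pi)-\phi(\pi)\big)\,dm\Big\},
\]
where the minimum is over bounded non-decreasing paths of non-negative matrices. The derivative $\partial X$ is continuous in $L^2$, and some minimiser satisfies $\pi=-2\,\partial X(\mathsf q+\nabla\phi(\pi))$.
\end{proposition}

\begin{proposition}\label{prop:enriched}
\begin{enumerate}
\item $F_N(K)$ converges exponentially to $\inf_{\pi\in\Pi_k}\cP^K(\pi,\varrho)$.
\item Let $k=1$. Then $\cP(\cdot,\varrho)$ has a minimiser $\pi^*$ such that, for all $a\in(0,1)$, $K\ge0$ and $\tau=\langle f,\cdot\rangle$ with $f$ dyadic and $\|f\|\le1$,
\begin{equation}\label{eq:response}
\lim_{N\to\infty}F_N(K)\le\cF(\varrho)-\frac K2\int_a^1\langle f,\pi^*(m)f\rangle\,dm+CK^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $(v_\alpha)$ be normalised Poisson--Dirichlet weights with parameter $a$, and let $g_\alpha$ be independent copies of $g$. By \cite[Ch.~2]{Pan13},
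\[
N\,\E F_N(K)=\E\ln\sum_\alpha v_\alpha\int e^{\sqrt Kg_\alpha\cdot\btau-\frac K2|\btau|^2}d\mathsf W_N^\varrho .
\]
The exponent of $\mathsf W_N^\varrho$ is
\[
A-\frac N2\zeta(r_N)+\frac12\sum_j\langle\xi_j,d\zeta(\varrho)\xi_j\rangle-\frac N2\theta(\varrho).
\]
Define $F_N^D(K)$ by replacing its first two terms with $A^D-\frac N2\zeta(P_Dr_NP_D)$. Here $A^D$ is an independent centred Gaussian process with covariance $N\zeta(P_DrP_D)$.

Interpolate between the two exponents, using $\sqrt tA+\sqrt{1-t}A^D$ and the linear interpolation of the corrections. By Gaussian integration by parts, the derivative of the free energy is $-\frac12\E\langle\zeta(r)-\zeta(P_DrP_D)\rangle_t$, where $r$ is the overlap of two replicas. By \eqref{eq:jumps}, its modulus is at most $C(2^{-D}\E\langle J\rangle_t/N)^{1/2}$. Moreover,
\[
\E\langle J\rangle_t\le\E\ln\langle e^J\rangle_t\le CN.
\]
To see the last bound, write $\langle e^J\rangle_t$ as a ratio of partition functions. Bound the numerator by its annealed value and the denominator by Jensen's inequality. Thus $|\E F_N(K)-\E F_N^D(K)|\le C2^{-D/2}$, with $C$ depending on $K$.

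For large $D$ we apply Proposition~\ref{prop:CM} to $F^D_N(K)$. The spin is $(P_D\xi,\xi(0))$, distributed according to the image of $e^{\langle\xi,d\zeta(\varrho)\xi\rangle/2}\nu_k$. The function $\phi$ is $\zeta$, applied to the block of the overlap that belongs to $P_D\xi$. The path $\mathsf q$ is $K|e\rangle\langle e|1_{[a,1)}$, where $e$ is the vector representing $\tau$.

For step paths, the relevant block of $-2\partial X$ is $P_D\pi^\sharp P_D$, with $\pi^\sharp$ formed from the recursion for $\cP^K$. This kernel is bounded by one. By continuity of $\partial X$, the corresponding block of the critical minimiser lies in $\Pi_k$. Hence
\[
\lim_{N\to\infty}\E F_N^D(K)=\min\{\cP^K(\pi,\varrho)\mid\pi\in\Pi_k,\ \pi=P_D\pi P_D\}.
\]
The functional $\cP^K$ is Lipschitz in $\pi$, by the same proof as for $\cP_{k,a}$. Also $\int\|P_D\pi P_D-\pi\|_2\,dm\to0$ for each $\pi$. Letting $D\to\infty$ proves the claim.

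2. Take $K=0$ above, and approximate the critical minimisers by step paths $\pi_D=P_D\pi_DP_D$. We obtain
\[
\cP(\pi_D,\varrho)\to\cF(\varrho),\qquad\int_0^1\|\pi_D-P_D\pi_D^\sharp P_D\|_2\,dm\to0 .
\]
Along a subsequence, $\pi^\sharp_D$ converges to some $\pi^*\in\Pi$. Then $\pi_D\to\pi^*$ in $L^1$, so $\pi^*$ is a minimiser. For $\tau=\langle f,\cdot\rangle$, passing from $\cP$ to $\cP^K$ adds $K|f\rangle\langle f|1_{[a,1]}$ to the covariance path. Lemma~\ref{lem:one}(1) gives
\[
\cP^K(\pi_D,\varrho)\le\cP(\pi_D,\varrho)-\frac K2\int_a^1\langle f,\pi_D^\sharp f\rangle\,dm+CK^2 .
\]
Now use part 1 and let $D\to\infty$.
\end{proof}

\subsection{From the Gaussian read-out to the measurement}

For $\tau=\xi(0)$ and $K\to\infty$, the read-out becomes a projective measurement, uniformly in $N$.

\begin{proposition}\label{prop:corrected}
For $a\in(0,1]$ and $\varrho\in\mathcal A_k$, the quantity $\frac1{aN}\ln\sum_\bsi W_N(\bsi;\varrho)^a$ converges exponentially to $\cF_{k,a}(\varrho)$.
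\end{proposition}

\begin{proof}
The case $a=1$ is Proposition~\ref{prop:enriched} with $K=0$, so let $a<1$. Let $\mathcal N$ be a monotone, positively homogeneous functional on non-negative functions such that $\mathcal N^a$ is subadditive. For non-negative $c_\bsi$ not depending on $g$, and with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:pointer}
\Phi(a\sqrt K)^N\sum_\bsi\mathcal N(c_\bsi)^a\ \le\ e^{-a^2KN/2}\,\E_g\,\mathcal N\Big(\sum_\bsi e^{\sqrt Kg\cdot\bsi}c_\bsi\Big)^a\ \le\ \sum_\bsi\mathcal N(c_\bsi)^a .
\end{equation}
The upper bound is subadditivity. For the lower bound, keep only the term $\bsi=\operatorname{sign}g$, and use $\E[e^{a\sqrt Kg_1};g_1>0]=e^{a^2K/2}\Phi(a\sqrt K)$.

Put $\eps_K=-a^{-1}\ln\Phi(a\sqrt K)$. Applying \eqref{eq:pointer} to the numbers $c_\bsi=W_N(\bsi;\varrho)$ gives
\[
\Big|F_N(K)+\frac{(1-a)K}2-\frac1{aN}\ln\sum_\bsi W_N(\bsi;\varrho)^a\Big|\le\eps_K .
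\]
Next take $N=1$ and $c_\sigma=e^{Y(\cdot,\sigma)}$. Let $\mathcal N$ be the iterated $L^{m_l}$-quasinorm over the levels $l>l_a$. Its exponents satisfy $m_l/a\ge1$, so $\mathcal N^a$ is subadditive by $(x+x')^a\le x^a+x'^a$ and Minkowski's inequality. The remaining steps of \eqref{eq:rec} are monotone and commute with adding constants. Therefore
\[
\Big|\cP^K(\pi,\varrho)+\frac{(1-a)K}2-\cP_{k,a}(\pi,\varrho)\Big|\le\eps_K\qquad\text{for all }\pi.
\]
Since $\eps_K\to0$, the claim follows from Proposition~\ref{prop:enriched}.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem~\ref{thm:renyi}}

For every $\varrho$ we have $Z_N(\bsi)^n\ge W_N(\bsi;\varrho)^a$. Proposition~\ref{prop:corrected} hence gives the lower bound $a\sup_{\cD_k}\cF_{k,a}$.

For the upper bound, let $C_0$ be large and choose $L$ as in \eqref{eq:tail}. By \eqref{eq:B} and compactness, for each $\eps>0$ there is a finite set $\mathcal R\subset\cK_L\cap\cD_k$ such that $\min_{\varrho\in\mathcal R}B(r_N,\varrho)\le\eps$ whenever $J\le LN$. On the event in \eqref{eq:tail}, the representation \eqref{eq:FK} and subadditivity of $x\mapsto x^a$ give
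\[
\sum_\bsi Z_N(\bsi)^n\le e^{a\eps N/2}\sum_{\varrho\in\mathcal R}\sum_\bsi W_N(\bsi;\varrho)^a+2^Ne^{-aC_0N}.
\]
The last term is negligible for large $C_0$. Letting $N\to\infty$ and then $\eps\to0$, we obtain the upper bound $a\max_{\cK_L\cap\cD_k}\cF_{k,a}$. The two bounds agree, which also shows that the supremum is attained. Concentration gives convergence in mean and almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:shannon}}

Fix $k=1$ and $\varrho\in\cD$, and suppress $\varrho$ in $\cF$, $\cS$, $\cI$ and $W_N(\bsi)$. Let $W_N=\sum_\bsi W_N(\bsi)$ and $\widetilde G_N=\mathsf W_N^\varrho/W_N$. The main step is the corresponding statement for the corrected model.

\begin{proposition}\label{prop:AEP}
For every $\eps>0$, the probability $\E\,\widetilde G_N(|N^{-1}\ln W_N(\bxi(0))-\cF+\cS|>\eps)$ is exponentially small. If the zero path minimises $\cP(\cdot,\varrho)$, then the infimum in \eqref{eq:S} may be restricted to paths that vanish on $[0,1)$.
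\end{proposition}

Both tails are controlled by Lemma~\ref{lem:lift}. The difficulty is that for $n>1$ the lemma only applies to overlaps $Q$ which dominate a minimising path. We must therefore produce such an overlap inside an arbitrary set of subexponential weight. To do so we pass to a state of maximal magnetisation, in the spirit of the multi-samplable overlaps of \cite{Sub,CPS}. We then test this state with a weak Gaussian observation, as in \cite{Eldan}.

\begin{proof}
\emph{Light outcomes.} Let $s>\cS$, and choose a minimiser $\pi$ with $\cI(\pi)<s$. For $\frac12\le n<1$,
\[
\sum_{\bsi:\,W_N(\bsi)\le e^{N(\cF-s)}}W_N(\bsi)\le e^{N(1-n)(\cF-s)}\sum_\bsi W_N(\bsi)^n .
\]
By Proposition~\ref{prop:corrected} and Lemma~\ref{lem:lift}, the exponential rate of the right side is at most
\[
\cF-(1-n)(s-\cI(\pi))+C(1-n)^2.
\]
For $n$ close to one, this is smaller than the rate $\cF$ of $W_N$. These outcomes are therefore exponentially unlikely.

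\medskip\noindent\emph{Heavy outcomes.} Let $\pi^\circ$ be the zero path if that is a minimiser, and the path $\pi^*$ of Proposition~\ref{prop:enriched} otherwise. Call $Q\in\cD$ admissible if $Q\ge\pi^\circ(m)$ for all $m<1$. For such $Q$, let $\pi^\circ_Q$ be $\pi^\circ$ with terminal value $Q$. Put
\[
\cS^\circ=\inf_{Q\text{ admissible}}\cI(\pi^\circ_Q)\ge\cS.
\]
We claim that for every $s<\cS^\circ$ the set $\mathcal B_N=\{\bsi\mid W_N(\bsi)\ge e^{N(\cF-s)}\}$ is exponentially unlikely under $\E\widetilde G_N$. Together with the bound on light outcomes, this forces $\cS^\circ=\cS$ and proves the proposition.

Suppose the claim fails. Along a subsequence, the event $\widetilde G_N(\bxi(0)\in\mathcal B_N)\ge e^{-o(N)}$ then has probability at least $e^{-o(N)}$. The limits in Propositions~\ref{prop:enriched} and~\ref{prop:corrected} are attained exponentially. By \eqref{eq:tail} and a diagonal argument, we can thus fix one realisation of $U$ for each $N$ in the subsequence, with the following two properties.
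\begin{itemize}
\item For some $L$, the set $\Omega_N=\{\bxi(0)\in\mathcal B_N,\ J\le LN\}$ has $\widetilde G_N(\Omega_N)\ge e^{-o(N)}$.
\item Those limits hold for $W_N$, for all $F_N(K)$ with rational $K$, $a$ and rational-valued dyadic $f$, and for all $\sum_\bsi W_N(\bsi;\varrho_Q)^{n/2}$ with rational $n\in(1,2)$ and $Q\in\cD$.
\end{itemize}
For the last family it suffices to treat a countable dense set of $Q$, because $B$ is Lipschitz in its second argument. The rest of the proof is deterministic, and we pass to further subsequences without comment.

\medskip\noindent\emph{Step 1: a state of maximal magnetisation.} For a probability measure $\mu$ on $\Omega_N$, let $\bu(\mu)=\int\bxi\,d\mu$ and $\|\bu\|^2=\sum_j\|u_j\|^2$. Define
\[
\lambda(\eta)=\limsup_{N\to\infty}\ \sup\big\{N^{-1}\|\bu(\mu)\|^2\ \big|\ \mu(\Omega_N)=1,\ \KL(\mu\|\widetilde G_N)\le\eta N\big\},\qquad\lambda=\lim_{\eta\downarrow0}\lambda(\eta).
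\]
For large $N$ the set is non-empty, as it contains $\widetilde G_N(\cdot\,|\Omega_N)$. A diagonal argument gives measures $\mu_N$ on $\Omega_N$, with barycentres $\bu=\bu(\mu_N)$, such that
\[
\KL(\mu_N\|\widetilde G_N)=o(N),\qquad N^{-1}\|\bu\|^2\to\lambda,\qquad r(\bu,\bu)\to R\in\cK_L\cap\cD .
\]

Let $\bxi\sim\mu_N$, and let $y$ be any observation whose mutual information with $\bxi$ is at most $\eta N$. Write $\bu_y$ for the conditional mean of $\bxi$ given $y$. Then
\begin{equation}\label{eq:rigid}
\limsup_{N\to\infty}N^{-1}\E\|\bu_y-\bu\|^2\le\omega(\eta):=\lambda(\sqrt\eta)-\lambda+2\sqrt\eta,\qquad\text{and }\ \omega(\eta)\to0\ \text{ as }\eta\downarrow0 .
\end{equation}
Indeed, $\E\KL(\mu_N(\cdot|y)\|\widetilde G_N)\le2\eta N$ for large $N$. By Markov's inequality, the conditional law is eligible in $\lambda(\sqrt\eta)$ except with probability $2\sqrt\eta$. Since $\|\bu_y\|^2\le N$ and $\E\|\bu_y-\bu\|^2=\E\|\bu_y\|^2-\|\bu\|^2$, the bound follows.

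\medskip\noindent\emph{Step 2: $R$ is admissible.} This is trivial if $\pi^\circ=0$, so let $\pi^\circ=\pi^*$. Take $\tau=\langle f,\cdot\rangle$ with $\|f\|\le1$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^N$. Let $\kappa$ and $\widetilde\kappa$ be the laws of $y_K=\sqrt K\btau+g$ for $\bxi\sim\mu_N$ and $\bxi\sim\widetilde G_N$, respectively.

The observation $y_K$ carries information at most $KN/2$. The relation between mutual information and mean-square error \cite{GSV} reads
\[
\KL(\kappa\|\gamma)=\frac12\int_0^K\E\big|\E[\btau\,|\,y_t]\big|^2dt,
\]
and the integrand is non-decreasing in $t$. By \eqref{eq:rigid},
\[
\KL(\kappa\|\gamma)\le\frac{KN}2\big(\langle f,Rf\rangle+\omega(K)+o(1)\big).
\]
On the other hand, the Gibbs variational inequality gives
\begin{align*}
aN F_N(K)-a\ln W_N=\ln\int\Big(\frac{d\widetilde\kappa}{d\gamma}\Big)^ad\gamma&\ge a\int\ln\frac{d\widetilde\kappa}{d\gamma}\,d\kappa-\KL(\kappa\|\gamma)\\
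&=-(1-a)\KL(\kappa\|\gamma)-a\KL(\kappa\|\widetilde\kappa).
\end{align*}
The last term is $o(N)$ by the data-processing inequality. Comparing with \eqref{eq:response}, we find
\[
\frac{1-a}a\big(\langle f,Rf\rangle+\omega(K)\big)\ge\int_a^1\langle f,\pi^*(m)f\rangle\,dm-2CK .
\]
Letting $K\downarrow0$ yields $R\ge a\,\pi^*(a)$. Letting $a\uparrow1$ and using monotonicity yields $R\ge\pi^*(m)$ for all $m<1$.

\medskip\noindent\emph{Step 3: restriction to a band.} Partition $\cK_L$ into finitely many cells of diameter at most $\eps$, and let $y$ be the cell containing $r(\bxi,\bu)$. Then
\[
\|r(\bxi,\bu)-r(\bu_y,\bu)\|_2\le\eps,\qquad \|r(\bu_y,\bu)-r(\bu,\bu)\|_2\le N^{-1/2}\|\bu_y-\bu\| .
\]
This observation carries bounded information, so the last quantity tends to zero in $L^2(\mu_N)$ by \eqref{eq:rigid}. Thus $r(\bxi,\bu)\to R$ in $\mu_N$-probability.

Choose $\Omega_N'\subset\Omega_N$ with $\mu_N(\Omega'_N)\to1$ on which this convergence is uniform. The entropy inequality
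\[
\mu_N(\Omega'_N)\ln\big(1/\widetilde G_N(\Omega_N')\big)\le\KL(\mu_N\|\widetilde G_N)+\ln2
\]
shows that $\widetilde G_N(\Omega'_N)\ge e^{-o(N)}$.

\medskip\noindent\emph{Step 4: overlaps in the band.} The set $\mathcal C=\{Q\in\cK_L\cap\cD\mid Q\ge R\}$ is compact and consists of admissible operators. We claim that for each $\eps>0$ there is an $M$ with the following property. For large $N$, any $\bxi^1,\dots,\bxi^M\in\Omega'_N$ contain a pair $i<j$ with $\dist(r(\bxi^i,\bxi^j),\mathcal C)\le\eps$.

Otherwise, compactness produces a limiting array $(r_{ij})_{i,j\in\mathbb N}$ in $\cK_L$ with $\dist(r_{ij},\mathcal C)\ge\eps$ for all $i<j$. By Step 3, $r_{ij}-R$ is the limit of $r(\bxi^i-\bu,\bxi^j-\bu)$. The array $(r_{ij}-R)$ is therefore positive semidefinite. Hence $r_{ij}-R=V_i^*V_j$ for uniformly bounded operators $V_i$ from $L^2(0,1)$ into a separable Hilbert space.

Pass to a subsequence along which $V_i\to V$ in the weak operator topology. In that topology,
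\[
\lim_{i\to\infty}\lim_{j\to\infty}r_{ij}=R+V^*V .
\]
On the compact set $\cK_L$ this is also a limit in Hilbert--Schmidt norm. The limit belongs to $\mathcal C$, which is a contradiction.

By the claim and a union bound, two independent samples from \emph{any} probability measure on $\Omega_N'$ have an overlap within $\eps$ of $\mathcal C$ with probability at least $M^{-2}$.

\medskip\noindent\emph{Step 5: conclusion.} Let $W'_N(\bsi)=\mathsf W_N^\varrho(\Omega'_N,\ \bxi(0)=\bsi)$. Splitting a path on $[0,2)$ into its two loops gives
\[
W_N(\bsi;\varrho_Q)=\iint_{\bxi^1(0)=\bxi^2(0)=\bsi}e^{-NB(r(\bxi^1,\bxi^2),Q)}\,\mathsf W_N^\varrho(d\bxi^1)\,\mathsf W_N^\varrho(d\bxi^2).
\]
Apply Step 4 to $\widetilde G_N$ conditioned on $\Omega_N'$ and on $\bxi(0)=\bsi$. With a finite $\eps$-net $\mathcal R\subset\mathcal C$ and \eqref{eq:B}, we get
\[
W'_N(\bsi)^2\le M^2e^{C\eps^2N}\sum_{Q\in\mathcal R}W_N(\bsi;\varrho_Q).
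\]
Take a rational $n\in(1,\frac32]$, raise this to the power $n/2$, and sum over $\bsi$. We use Proposition~\ref{prop:corrected} and Lemma~\ref{lem:lift} with the minimisers $\pi^\circ_Q$, and then let $\eps\downarrow0$. The result is
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\frac1N\ln\sum_\bsi W'_N(\bsi)^n\le\cF+(n-1)(\cF-\cS^\circ)+C(n-1)^2 .
\end{equation}
However, $W_N'$ is supported on $\mathcal B_N$, which has at most $W_Ne^{-N(\cF-s)}=e^{Ns+o(N)}$ elements. By Step 3, the total mass of $W'_N$ is $e^{N\cF+o(N)}$. H\"older's inequality thus bounds the left side of \eqref{eq:upper} from below by $\cF+(n-1)(\cF-s)$. Since $s<\cS^\circ$, this is a contradiction for $n$ close to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shannon}]
By \eqref{eq:B}, on the set $\|r_N-\varrho\|_2\le\delta$ we have
\begin{equation}\label{eq:compare}
G_N\le e^{C\delta^2N}\,\frac{W_N}{Z_N}\,\widetilde G_N\le e^{C\delta^2N}\,\widetilde G_N .
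\end{equation}

1. For $\varrho\in\cM$, both $N^{-1}\ln Z_N$ and $N^{-1}\ln W_N$ converge exponentially to $\cF$. Moreover, $Z_N(\bsi)\ge W_N(\bsi)$ and
\[
\widetilde G_N\big(Z_N(\bxi(0))\ge e^{\eps N}W_N(\bxi(0))\big)\le e^{-\eps N}Z_N/W_N .
\]
Together with Proposition~\ref{prop:AEP}, this shows that $|N^{-1}\ln p_N(\bxi(0))+\cS|>3\eps$ is exponentially unlikely under $\E\widetilde G_N$. Now choose $\delta$ small in \eqref{eq:compare}.

2. If $\varrho\notin\cM$, then $W_N/Z_N$ decays exponentially. By \eqref{eq:compare}, a small ball around $\varrho$ is exponentially unlikely. Cover the compact set $\{\varrho\in\cK_L\cap\cD\mid\dist(\varrho,\cM)\ge\delta\}$ by finitely many such balls, and use \eqref{eq:tail}.

3. Cover $\cK_L\cap\cD$ by finitely many of the balls from parts 1 and 2. By the Borel--Cantelli lemma, almost surely the law of $-N^{-1}\ln p_N(\bsi)$ under $p_N$ concentrates on every neighbourhood of $[\inf_\cM\cS,\sup_\cM\cS]$. These variables are uniformly integrable, since they are non-negative and exceed $\ln2+t$ with probability at most $e^{-Nt}$.
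\end{proof}

\subsection{Proof of Corollary~\ref{cor:QSK}}

1. For the QSK model, $d\zeta(\varrho)=\beta^2\varrho$ and $\theta(\varrho)=\beta^2\|\varrho\|_2^2/2$. By the cascade representation \eqref{eq:cascade}, the second derivative of $\cP(\pi,\cdot)$ in a direction $y$ is
\[
\frac{\beta^4}4\,\E\operatorname{Var}\big(\langle\xi,y\xi\rangle\big)-\frac{\beta^2}2\|y\|_2^2 .
\]
Since $\|\xi\|=1$, the variable $\langle\xi,y\xi\rangle$ lies between the extreme points of the spectrum of $y$. These differ by at most $\sqrt2\|y\|_2$, so the variance is at most $\|y\|_2^2/2$. For $\beta<2$, the functions $\cP(\pi,\cdot)$ are thus strongly concave, uniformly in $\pi$. Their infimum $\cF$ is then strongly concave and has only one maximiser.

2. For $\beta<1$ and $h=0$, the quenched and annealed free energies agree \cite{LRRS}. For all $\varrho'\in\cD$, the mass of $\mathsf W_N^{\varrho'}$ has expectation $e^{N\cP(0,\varrho')}\le\E Z_N$. Hence
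\[
\cP(0,\varrho')\le\Lambda(1)=\cF(\varrho)\le\cP(0,\varrho).
\]
So the zero path is a minimiser at $\varrho$, and $\varrho$ maximises $\cP(0,\cdot)$.

By Proposition~\ref{prop:AEP}, we only need paths that vanish on $[0,1)$ and end at some $Q$. For these, $e^{Y(w,+)}=\frac12e^{X_{-1}}\mathcal L_Q$. Spin-flip symmetry turns \eqref{eq:I} into $\ln2-\E[\mathcal L_Q\ln\mathcal L_Q]+\frac{\beta^2}4\|Q\|_2^2$, which proves \eqref{eq:para}.

We turn to \eqref{eq:nonB}. Let $\nu_\varrho$ be the normalisation of $e^{\beta^2\langle\xi,\varrho\xi\rangle/2}\nu_1$. The gradient of $\cP(0,\cdot)$ at $\varrho$ is a positive multiple of $\int|\xi\rangle\langle\xi|\,d\nu_\varrho-\varrho$. This direction points into $\cD$, so it vanishes. By uniqueness, $\varrho$ is shift-invariant. Thus $u:=\int\xi\,d\nu_\varrho^+=\varrho(0,\cdot)$ satisfies $\|u\|=\|\varrho\|_2$.

For $Q=|u\rangle\langle u|$, the term $\E[\mathcal L_Q\ln\mathcal L_Q]$ is the relative entropy of $g+\beta\langle u,\xi\rangle$, $\xi\sim\nu_\varrho^+$, with respect to a standard Gaussian $g$. This variable has mean $\beta\|u\|^2$. Because $b>0$, its variance exceeds one. The relative entropy is therefore strictly larger than $\beta^2\|u\|^4/2$, and
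\begin{equation}\label{eq:strict}
\ln2-\cS(\varrho)>\tfrac14\beta^2\|u\|^4 .
\end{equation}

Let $e_N=-N^{-1}\E\sum_\bsi p_N(\bsi)U(\bsi)$. It is non-negative, by convexity of the quenched free energy in the strength of $U$. Gaussian integration by parts and Theorem~\ref{thm:shannon}(2) give
\[
e_N\le\E\,G_N(\zeta(r_N))=\tfrac12\beta^2\|u\|^2+o(1).
\]
Now
\[
N^{-1}\E\KL(p_N\|\mu_{N,\lambda})=-N^{-1}\E S_1(p_N)-\lambda e_N+N^{-1}\E\ln\sum_\bsi e^{-\lambda U(\bsi)} .
\]
The last term is convex in $\lambda$ and at least $\ln2$. For $|\lambda|<1/\beta$ it converges to $\ln2+\lambda^2\beta^2/4$ by \cite{ALR}. The function $\lambda^2\beta^2/4-\lambda\beta^2\|u\|^2/2$ is minimal at $\lambda=\|u\|^2<1/\beta$. Hence the left side of \eqref{eq:nonB} is at least $\ln2-\cS(\varrho)-\beta^2\|u\|^4/4$, which is positive by \eqref{eq:strict}. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Here $k=1$ and $a=n$. For a step path $\pi$, Lemma~\ref{lem:one}(1) gives
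\[
\cP_{1,n}\big((1-t)\pi+t\pi^\sharp,\varrho\big)\le\cP_{1,n}(\pi,\varrho)-\frac{t\beta^2}2\int_0^1\|\pi^\sharp-\pi\|_2^2\,dm+Ct^2 .
\]
Every minimising sequence of step paths $\pi_i$ hence satisfies $\int\|\pi_i^\sharp-\pi_i\|_2^2\,dm\to0$. By Lemma~\ref{lem:one}(2), there is a path $\pi$ and a subsequence such that, for almost every $m$,
\[
\pi_i^\sharp(m)\to\pi(m)\ \text{ uniformly as kernels},\qquad\pi_i(m)\to\pi(m)\ \text{ in }\|\cdot\|_2 .
\]
The limit $\pi$ is a minimiser, and every minimiser arises in this way.

Fix such an $m\in(n,1)$. For the path $\pi_i$, write $z=z_l$ and $M=M_l$, where $m\in[m_l,m_{l+1})$. As $l\ge l_a$, we have $M(0)=\sigma$, so $\pi(m)(0,0)=1$. Put $u=\pi(m)(0,\cdot)$ and $f=\pi(m)u$. Then $f$ is continuous, $f(0)=\|u\|^2>0$, and $\langle u,f\rangle>0$.

\medskip\noindent\emph{An event of positive probability.} For $\lambda>0$, let
\[
\mathcal E=\{\sigma=-1,\ \|z-\lambda f\|\le2\beta+1\}.
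\]
Under $\mathbb P$, the vector $z$ is centred Gaussian with covariance $\beta^2\pi_i(m)$. With $f_i=\pi_i(m)u\to f$, we can write $z=\langle u,z\rangle f_i/\langle u,f_i\rangle+z'$. Here $z'$ is independent of $\langle u,z\rangle$, and $\E\|z'\|^2\le\beta^2$. Hence $\liminf_i\mathbb P(\mathcal E)>0$. By Lemma~\ref{lem:one}(4), also
\begin{equation}\label{eq:positive}
\liminf_{i\to\infty}\mathbb P^*(\mathcal E)>0\qquad\text{for every }\lambda .
\end{equation}

\medskip\noindent\emph{On $\mathcal E$, the magnetisation changes sign near time zero.} Convexity gives $\langle z,M\rangle\ge X_l(z,-1)-X_l(0,-1)$. By Lemma~\ref{lem:one}(3), on $\mathcal E$ we obtain
\[
\lambda\langle f,M\rangle\ge\ln\int e^{\lambda\langle f,\xi\rangle}d\nu^--C .
\]
Since $b>0$, the support of $\nu^-$ in $L^2$ contains every $\{-1,1\}$-valued function. Therefore $\|f\|_1-\langle f,M\rangle\to0$ as $\lambda\to\infty$, uniformly on $\mathcal E$ and in $i$.

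Write $e_t=t^{-1}1_{[0,t]}$, and take any $t_0$ so small that $f\ge f(0)/2$ on $[0,t_0]$. Fix $\lambda$ so large that $\langle e_{t_0},M\rangle\ge\frac12$ on $\mathcal E$. On this event $M(0)=-1$, and $M$ has a fixed modulus of continuity by Lemma~\ref{lem:one}(3). So there is a $t_1<t_0$, independent of $i$, with $\langle e_{t_1},M\rangle\le-\frac12$ on $\mathcal E$.

In particular $M$ has a zero, and its modulus of continuity gives $\|M\|^2\le1-c$ on $\mathcal E$. By \eqref{eq:positive},
\[
\int_0^1\pi(m)(t,t)\,dt=\lim_{i\to\infty}\E^*\|M\|^2<1 .
\]

\medskip\noindent\emph{Infinite rank.} Suppose that $\pi(m)$ has finite rank, and let $P$ project onto its range. The range consists of continuous functions, so $Pe_t$ converges as $t\downarrow0$. We may hence choose $t_0$ above such that $v=e_{t_0}-e_{t_1}$ satisfies $\|Pv\|\le\frac12$ for every $t_1<t_0$.

On $\mathcal E$ we have $\langle v,M\rangle\ge1$. Thus $v'=(1-P)v$ satisfies $\langle v',M\rangle\ge\frac12$ there, and
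\[
0=\langle v',\pi(m)v'\rangle=\lim_{i\to\infty}\E^*\langle v',M\rangle^2\ge\tfrac14\liminf_{i\to\infty}\mathbb P^*(\mathcal E)>0 .
\]
This is a contradiction.

Finally, we have seen that minimising sequences accumulate at minimisers. A bound on the rank and shift invariance are both preserved under limits. Either restriction therefore strictly raises the infimum at every $\varrho$, in particular at a maximiser in \eqref{eq:renyi}. \qed

\appendix
\section{Properties of the Parisi functional}\label{app}

Let $\pi$ be a step path and $a<1$. Let $(v_\alpha)_{\alpha\in\mathbb N^d}$ be a Ruelle cascade with parameters $m_1<\dots<m_d$. Attach independent copies of $w_l$ to the vertices of depth $l$, and independent uniform signs to the vertices of depth $l_a$. Let $z_\alpha$ be the sum of the fields on the branch leading to $\alpha$, and $\sigma_\alpha$ the sign on that branch. By \cite[Ch.~2]{Pan13},
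\begin{equation}\label{eq:cascade}
X_{-1}=\frac{\ln2}a+\E\ln\sum_\alpha v_\alpha\int\exp\Big(\langle z_\alpha,\xi\rangle+\tfrac12\big\langle\xi,\big(d\zeta(\varrho)-d\zeta(\pi_d)\big)\xi\big\rangle\Big)\nu_k^{\sigma_\alpha}(d\xi).
\end{equation}
For $a=1$ the same holds with $\nu_k$ in place of $\nu_k^{\sigma_\alpha}$ and without the first term. Under the averaged Gibbs measure, two replicas share their branches exactly up to depth $l$ with probability $m_{l+1}-m_l$. On this event, $|\xi\rangle\langle\xi'|$ has conditional mean $\E^*|M_l\rangle\langle M_l|$. See \cite[Ch.~14]{Tal} for these identities.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
1. Differentiate \eqref{eq:cascade} in $t$ and integrate by parts. The diagonal terms cancel, and the facts just recalled give the first derivative. A second integration by parts writes the second derivative as a Gibbs average of a fixed number of products of two factors $\langle\xi^i,y(\cdot)\xi^j\rangle$. Each factor is bounded by $k\sup_m\|y(m)\|_2$.

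2 and 3. The steps of \eqref{eq:rec} preserve convexity. Add a function $\varphi(\xi)$ to the exponent in \eqref{eq:Y}. Since $0\le m_l\le1$, Jensen's inequality and the convexity of $Y$ in $z$ give
\[
\Big|X_l-\ln\int e^{\langle z_l,\xi\rangle+\varphi}d\nu_k^\sigma\Big|\le C\quad(l\ge l_a),\qquad\Big|X_{-1}-\ln\int e^\varphi d\nu_k\Big|\le C\quad\text{if $\varphi=0$},
\]
and the upper bound on $X_{-1}$ remains valid for every $\varphi$. Replace $\varphi$ by $t\varphi$. The derivative at $t=0$ is the corresponding $\mathbb P^*$-expectation of $\varphi$. By convexity in $t$,
\[
\E^*\varphi\le C+\ln\int e^\varphi d\nu_k,\qquad\E^*[\varphi\,|\,w_0,\dots,w_l,\sigma]\le C(1+\|z_l\|)+\ln\int e^\varphi d\nu_k\quad(l\ge l_a).
\]
Let $\varphi$ be $\ln(1/|s-t|)$ times the indicator of a jump between $s$ and $t$. This event has $\nu_k$-measure at most $C|s-t|$, so $\int e^\varphi d\nu_k\le C$. Both continuity statements follow, because $\xi(s)=\xi(t)$ in the absence of such a jump.

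4. We have $\ln(d\mathbb P^*/d\mathbb P)=\ln2+\sum_lm_l(X_l-X_{l-1})$. Jensen's inequality gives $\E[X_{l-1}-X_l]\ge0$ for each $l$. Hence $\KL(\mathbb P\|\mathbb P^*)\le X_{-1}-\E Y\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont} and Lemma~\ref{lem:lift}]
Interpolate linearly between two covariance paths and use the derivative in Lemma~\ref{lem:one}(1). As $d\zeta$ and $\theta$ are Lipschitz, so is $\cP_{k,a}$ in $\pi$. Lipschitz continuity in $\varrho$ is immediate from \eqref{eq:Y}.

Now let $\pi\in\Pi$ be a step path with $Q=\pi(1)$, and let $Y$ be given by \eqref{eq:Y} with $k=1$. For $n\in[\frac12,\frac32]$, set
\[
\mathcal T_n(\pi)=\E\ln\sum_\alpha v_\alpha\,\E_{d+1}\sum_\sigma e^{nY(z_\alpha+w_{d+1},\sigma)}+\frac{n^2}2\int_0^1\theta(\pi)\,dm+\frac{n(1-n)}2\theta(Q)-\frac n2\theta(\varrho).
\]
Then $\mathcal T_1=\cP$, and \eqref{eq:I} says that $\cI=\mathcal T_1-\partial_n\mathcal T_n|_{n=1}$.

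The second $n$-derivative of the first term is an averaged Gibbs variance of $Y$. We have $|Y(z,\sigma)|\le C+\|z\|$, and the covariance of $z_{d+1}$ has trace at most $\widehat\zeta'(1)$. For a sufficiently small constant $c$, Jensen's inequality thus gives
\[
c\,\E\langle Y^2\rangle\le\E\ln\langle e^{cY^2}\rangle\le\ln\E\sum_\sigma e^{nY+cY^2}-n\,\E\,Y(z_{d+1},+)\le C .
\]
Hence, uniformly in $\pi$,
\begin{equation}\label{eq:Taylor}
\big|\mathcal T_n-\cP-(n-1)(\cP-\cI)\big|\le C(n-1)^2 .
\end{equation}

Take $k=1$ if $n\le1$ and $k=2$ if $n\ge1$, and let $a=n/k$. Let $\widetilde\pi(m)\in\cD_k$ have all of its blocks equal to $\pi(\min\{m/a,1\})$. Let $\widetilde\varrho=\varrho$ for $k=1$, and $\widetilde\varrho=\varrho_Q$ for $k=2$.

For this pair, all loops see the same Gaussian field, and $d\zeta(\widetilde\varrho)-d\zeta(\widetilde\pi(1))$ is block diagonal. The terminal condition \eqref{eq:Y} is therefore $kY$. The levels of $\widetilde\pi$ are $am_l$, so $aX_{-1}$ equals the first term of $\mathcal T_n$. Moreover,
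\[
\int_0^1\theta(\widetilde\pi)\,dm=k^2\Big(a\int_0^1\theta(\pi)\,dm+(1-a)\theta(Q)\Big),\qquad\theta(\widetilde\varrho)=k\theta(\varrho)+k(k-1)\theta(Q).
\]
Collecting terms, we find
\begin{equation}\label{eq:liftid}
\mathcal T_n(\pi)=a\,\cP_{k,a}(\widetilde\pi,\widetilde\varrho).
\end{equation}

In particular, $\mathcal T_n$ is bounded and Lipschitz for the distance $\int\|\pi-\pi'\|_2\,dm+\|\pi(1)-\pi'(1)\|_2$. By \eqref{eq:Taylor}, $\cI$ is a uniform limit of such functionals, which completes the proof of Proposition~\ref{prop:cont}. Both \eqref{eq:Taylor} and \eqref{eq:liftid} then extend to all of $\Pi$. Lemma~\ref{lem:lift} follows from $\cP_{k,a}\ge\cF_{k,a}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AB} A. Adhikari, C. Brennecke. Free energy of the quantum Sherrington--Kirkpatrick spin-glass model with transverse field. \emph{J. Math. Phys.} 61 (2020), 083302.
\bibitem{ALR} M. Aizenman, J. L. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Commun. Math. Phys.} 112 (1987), 3--20.
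\bibitem{Amin} M. H. Amin. Searching for quantum speedup in quasistatic quantum annealers. \emph{Phys. Rev. A} 92 (2015), 052323.
\bibitem{AtB} Y. Y. Atas, E. Bogomolny. Multifractality of eigenfunctions in spin chains. \emph{Phys. Rev. E} 86 (2012), 021104.
\bibitem{BCP} T. Baumgratz, M. Cramer, M. B. Plenio. Quantifying coherence. \emph{Phys. Rev. Lett.} 113 (2014), 140401.
\bibitem{Chen} H.-B. Chen. On the self-overlap in vector spin glasses. arXiv:2311.09880.
\bibitem{CM} H.-B. Chen, J.-C. Mourrat. On the free energy of vector spin glasses with non-convex interactions. \emph{Probab. Math. Phys.} 6 (2025); arXiv:2311.08980.
\bibitem{CPS} W.-K. Chen, D. Panchenko, E. Subag. Generalized TAP free energy. \emph{Comm. Pure Appl. Math.} 76 (2023).
\bibitem{CoMi} P. Contucci, E. Mingione. A multi-scale spin-glass mean-field model. \emph{Commun. Math. Phys.} 368 (2019).
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Relat. Fields} 176 (2020).
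\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.
\bibitem{LM} M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Relat. Fields} 173 (2019), 859--929.
\bibitem{LMRW} H. Leschke, C. Manai, R. Ruder, S. Warzel. Existence of replica-symmetry breaking in quantum glasses. \emph{Phys. Rev. Lett.} 127 (2021), 207204.
\bibitem{LRRS} H. Leschke, S. Rothlauf, R. Ruder, W. Spitzer. The free energy of a quantum Sherrington--Kirkpatrick spin-glass model for weak disorder. \emph{J. Stat. Phys.} 182 (2021), 55.
\bibitem{LLA} D. J. Luitz, N. Laflorencie, F. Alet. Participation spectroscopy and entanglement Hamiltonian of quantum spin models. arXiv:1404.3717.
\bibitem{MW} C. Manai, S. Warzel. A Parisi formula for quantum spin glasses. arXiv:2403.06155.
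\bibitem{MW26a} C. Manai, S. Warzel. The quantum Almeida--Thouless line in the self-overlap-corrected quantum Sherrington--Kirkpatrick model. arXiv:2605.19800.
\bibitem{MW26b} C. Manai, S. Warzel. Correlation inequalities for transversal field models with application to quantum glasses. arXiv:2608.23177.
\bibitem{Mon} C. Monthus. Pure and random quantum Ising chain: Shannon and R\'enyi entropies of the ground state via real space renormalization. arXiv:1501.05416.
\bibitem{MP} J.-C. Mourrat, D. Panchenko. Extending the Parisi formula along a Hamilton--Jacobi equation. \emph{Electron. J. Probab.} 25 (2020).
\bibitem{Pan13} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{Pan18} D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46 (2018), 865--896.
\bibitem{Sub} E. Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173 (2024).
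\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.
\end{thebibliography}
\end{document}
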